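\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Elementary Proof of Adaptive Asymptotic Normality\\ for Minimum Distance Quantile Panel Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the adaptive functional central limit theorem of Melly and Pons for two-step estimators of quantile panel data models. The first-stage bias is controlled by a sign property of leave-one-out residuals, which replaces the refined Bahadur representation imported by the original proof. A grid of quantiles reduces tightness to a fourth-moment bound, and one change of scale treats fast and slow coefficients together. We retain the original growth condition, uniformity in the quantile index, both types of weighting matrix, and group effects that vanish at arbitrary rates. The original proof uses three regularity properties that its statement omits. We make them explicit and show by counterexample that none can be dropped.
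\end{abstract}

\section{Introduction}

Quantile regression \citep{KB} allows covariates to act differently on different parts of an outcome distribution. For data consisting of $m$ groups of $n$ individuals, \citet[henceforth MP]{MP} estimate such effects by running a quantile regression in every group and applying linear GMM to the fitted values. Their main result, Theorem 3, concerns this estimator with each coordinate divided by its asymptotic standard deviation. It gives convergence to a Gaussian process when $m(\log n)^2/n\to0$, whether the variance of the group effects is zero, bounded away from zero, or vanishing. This paper proves that result by elementary means.

There are two difficulties. The averaged first-stage error must be linearized to within $o_p((mn)^{-1/2})$, which can be close to $1/n$, although the remainder in a single group is about $n^{-3/4}$. The remainders must therefore cancel across groups, uniformly in the quantile index. MP obtain the cancellation from Lemma 3 of \citet{GGV}, which builds on the empirical process analysis of \citet{VCC}. In addition, moments and coefficients converge at different rates. MP handle this by expanding a partitioned inverse and following each type of coefficient separately.

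Our first simplification concerns the bias. Deleting an observation cannot change the sign of its own nonzero residual. By exchangeability, the population score evaluated at the estimator then has mean $O(1/n)$. This step needs no expansion, no rate of convergence, and no bound on the distance between the full and leave-one-out fits.

The second simplification concerns uniformity. A single application of Bernstein's inequality gives the linearization and also shows that the estimator moves by $O(\log n/n)$ when the quantile index moves by $1/n$. We can thus work on a grid of mesh $1/n$, where Kolmogorov's moment criterion applies despite the jumps of the score. No Donsker class is needed, and the same criterion replaces the lemma of \citet{CLP} that MP use for the group effects. The third simplification is to rescale moments and coefficients before inverting any matrix, which turns the second stage into a regular GMM problem.

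The printed theorem needs a correction. Its proof treats the normalized sums as asymptotically normal and tight, and it uses the nominal orders of the variances as lower bounds. These properties do not follow from the listed assumptions. We supply them through conditions (R1)--(R3), and Proposition \ref{p:counter} shows that the theorem is false if any one of the three is omitted.

The closest work on the first stage is that of \citet{VCC} and \citet{GGV}. The idea of averaging Bahadur remainders after bounding their means is theirs, and to our recollection the former also use leave-one-out fits for this purpose. The sign property is a primal variant of Proposition 3.1 of \citet{GCCb}, and \citet{GCCa} combine first-order conditions with exchangeability to obtain $O(1/n)$ coverage errors in conformal prediction. The lattice argument goes back to \citet{Bah}, and localization by convexity is standard \citep{Pol}. Rescaling is the usual device for GMM with several rates \citep{AR}. MP adapt the normalized formulation of the theorem from \citet{FGLV}. Our contribution is to combine these ideas into a complete proof.

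Two recent papers, \citet{CW} and \citet{AHW}, compute the mean of the profiled score exactly for fixed effects quantile regression and allow many more groups. They work at a single quantile and use order statistics, which are available because only an intercept is fitted within each group. Here a whole coefficient vector is fitted in each group, and the limit is a process.

Section \ref{s:model} recalls the model and the estimator, Section \ref{s:theory} states the results, and Section \ref{s:concl} concludes. All proofs are in Appendix \ref{s:proofs}.

\section{Model and Minimum Distance Estimator}\label{s:model}

Individual $i\le n$ in group $j\le m$ has outcome $y_{ij}$ and regressors $x_{ij}=(x_{1ij}',x_{2j}')'\in\mathbb R^K$, where $x_{2j}$ includes a constant. Put $\tilde x_{ij}=(1,x_{1ij}')'\in\mathbb R^d$. For $\tau$ in a compact set $\T\subset(0,1)$, the $\tau$-quantile of $y_{ij}$, given $x_{1ij}$ and all observed and unobserved group-level variables, is
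\[
x_{ij}'\delta(\tau)+\alpha_j(\tau)=\tilde x_{ij}'\beta_j(\tau).
\]
The group effect $\alpha_j(\tau)$ has mean zero. The intercept in $\beta_j(\tau)$ absorbs it together with the contribution of $x_{2j}$. We write $\E_j$ for expectation given the group-level variables.

The first-stage estimator $\hat\beta_j(\tau)$ minimizes $\sum_i\rho_\tau(y_{ij}-\tilde x_{ij}'b)$, where $\rho_\tau(u)=(\tau-1\{u<0\})u$. Ties may be broken by any measurable rule based on the first-stage data of the group. Given instruments $z_{ij}\in\mathbb R^L$ and a symmetric weighting matrix $\hat W(\tau)$, the second-stage estimator is
\[
\hat\delta(\tau)=\hat G(\tau)\frac1{mn}\sum_{j,i}z_{ij}\tilde x_{ij}'\hat\beta_j(\tau),\qquad
\hat G=(S_{ZX}'\hat WS_{ZX})^{-1}S_{ZX}'\hat W,\qquad
S_{ZX}=\frac1{mn}\sum_{j,i}z_{ij}x_{ij}'.
\]
Let $S_j=n^{-1}\sum_iz_{ij}\tilde x_{ij}'$ and $\bar z_j=n^{-1}\sum_iz_{ij}$. Since $\hat GS_{ZX}=I$,
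\begin{equation}\label{e:error}
\hat\delta-\delta=\hat G\,(\bar g^{(1)}+\bar g^{(2)}),\qquad
\bar g^{(1)}=\frac1m\sum_jS_j(\hat\beta_j-\beta_j),\qquad
\bar g^{(2)}=\frac1m\sum_j\bar z_j\alpha_j.
\end{equation}

\section{Asymptotic Theory}\label{s:theory}

\subsection{Preliminaries: Assumptions, Sample Moments, and Rescaling}

Both $m$ and $n=n(m)$ diverge, and the distribution of the data may change with $m$. Positive constants $c,C$ may change from line to line but depend only on the dimensions and the constants in the assumptions. Order symbols are uniform in $\tau\in\T$. Boundedness and equicontinuity of functions of $\tau$ are uniform in $m$. The symbol $\rightsquigarrow$ denotes weak convergence in $\ell^\infty(\T)$, and $\eps=(\log n)/n$.

\begin{assumption}[\textbf{Sampling and covariates}]\label{a:samp}
Groups are independent. Given the group-level variables, the individuals of a group are i.i.d. Moreover, $\|x_{ij}\|\le C$ and $\E_j[\tilde x_{ij}\tilde x_{ij}']\ge cI$.
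\end{assumption}

\begin{assumption}[\textbf{Conditional density}]\label{a:dens}
Given $x_{1ij}$ and the group-level variables, $y_{ij}$ has a differentiable density $f_j(\cdot\mid x_{1ij})$ with $f_j\le C$, $|f_j'|\le C$, and $f_j(\tilde x_{ij}'\beta_j(\tau)\mid x_{1ij})\ge c$ for $\tau\in\T$.
\end{assumption}

\begin{assumption}[\textbf{Instruments and group effects}]\label{a:inst}
Each instrument is a variable bounded by $C$, the group mean of such a variable, or its deviation from the group mean. We have $\E[z_{ij}\alpha_j(\tau)]=0$, and $m^{-1}\sum_j\E_j[z_{ij}x_{ij}']$ converges in probability to a matrix $\Sigma_{ZX}$ of rank $K$. Finally, $\E\alpha_j(\tau)^4\le C$ and $|\alpha_j(\tau)-\alpha_j(\tau')|\le C|\tau-\tau'|$.
\end{assumption}

\begin{assumption}[\textbf{Growth rate}]\label{a:grow}
$m(\log n)^2/n\to0$. Equivalently, $\sqrt{mn}\,\eps\to0$.
\end{assumption}

These are the parts of MP's Assumptions 1--6 and 7(c) that we need. We allow explicitly for averaged and demeaned instruments, which MP use although they are not independent within groups.

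Define the sample score, the population score, and the Jacobian of group $j$ by
\begin{gather*}
\hat\psi_{j,\tau}(b)=\frac1n\sum_i\tilde x_{ij}\big(1\{y_{ij}\le\tilde x_{ij}'b\}-\tau\big),\qquad
\psi_{j,\tau}(b)=\E_j\hat\psi_{j,\tau}(b),\\
B_j(\tau)=\E_j\big[f_j(\tilde x_{ij}'\beta_j(\tau)\mid x_{1ij})\,\tilde x_{ij}\tilde x_{ij}'\big].
\end{gather*}
We measure the first-stage error by $\psi_{j,\tau}(\hat\beta_j(\tau))$. This quantity is bounded, and its mean is easy to control.

\begin{lemma}[\textbf{Expected score}]\label{l:bias}
Under Assumptions \ref{a:samp}--\ref{a:dens}, almost surely $\sup_{\tau}\|\hat\psi_{j,\tau}(\hat\beta_j(\tau))\|\le C/n$, and for every $t\in\T$,
\[
\big\|\E_j\,\psi_{j,t}(\hat\beta_j(t))\big\|\le C/n.
\]
\end{lemma}

\begin{lemma}[\textbf{Linearization within a group}]\label{l:lin}
Let Assumptions \ref{a:samp}--\ref{a:dens} hold, $n\ge C$, and $t\in\T$. With probability at least $1-n^{-4}$, for all $\tau\in\T$ with $|\tau-t|\le1/n$,
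\begin{align}
\|\hat\beta_j(\tau)-\beta_j(\tau)\|&\le C\eps^{1/2},\label{e:rate}\\
\|\hat\beta_j(\tau)-\beta_j(\tau)-B_j(t)^{-1}\psi_{j,t}(\hat\beta_j(t))\|&\le C\eps,\label{e:score}\\
\|\psi_{j,t}(\hat\beta_j(t))+\hat\psi_{j,t}(\beta_j(t))\|&\le C\eps^{3/4}.\label{e:rem}
\end{align}
\end{lemma}

The error in \eqref{e:score} is negligible by Assumption \ref{a:grow}. The vector in \eqref{e:rem} is larger, but it has mean $O(1/n)$ by Lemma \ref{l:bias}, so it averages out. To state this, let $\T_n$ be a maximal subset of $\T$ whose points are at least $1/n$ apart. It has at most $n$ points, and each $\tau\in\T$ has a nearest point $[\tau]\in\T_n$ within distance $1/n$. Put $\Pi_j=\E_jS_j$ and
\[
\phi_{ij}(\tau)=\Pi_jB_j(\tau)^{-1}\tilde x_{ij}\big(\tau-1\{y_{ij}\le\tilde x_{ij}'\beta_j(\tau)\}\big),\qquad
U^{(1)}(\tau)=\frac1{\sqrt{mn}}\sum_{j,i}\phi_{ij}([\tau]).
\]

\begin{lemma}[\textbf{First-stage moment}]\label{l:avg}
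If Assumptions \ref{a:samp}--\ref{a:inst} hold and $m\le n^2$, then $S_{ZX}\to_p\Sigma_{ZX}$ and
\[
\sqrt{mn}\,\bar g^{(1)}=U^{(1)}+O_p(\sqrt{mn}\,\eps)+o_p(1).
\]
\end{lemma}

We turn to the second stage. Order the instruments so that the first $L_1\ge0$ have zero mean in every group. These \emph{fast} instruments do not enter $\bar g^{(2)}$, and the others are \emph{slow}. The coefficients split into $M_1\ge0$ fast ones, $\delta_1$, and the slow ones, $\delta_2$, as specified in the next assumption. Double subscripts denote the resulting blocks, with $S_{kl}$ and $\Sigma_{kl}$ the blocks of $S_{ZX}$ and $\Sigma_{ZX}$. Set
\begin{gather*}
\sigma^2(\tau)=\frac1m\sum_j\E\alpha_j(\tau)^2,\qquad a(\tau)=\frac1{1+n\sigma^2(\tau)},\\
D_L=\diag(I_{L_1},\sqrt a\,I_{L-L_1}),\qquad D_K=\diag(I_{M_1},\sqrt a\,I_{K-M_1}).
\end{gather*}

\begin{assumption}[\textbf{Weighting matrix}]\label{a:w}
One of the following holds.

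(a) $\hat W=W+o_p(1)$, where $W(\tau)$ is fixed, continuous, and positive definite. A coefficient is then called fast if its row of $\hat G$ is $o_p(\sqrt a)$ in the slow columns.

(b) For nonrandom, bounded, $C$-Lipschitz functions $W_{kl}(\tau)$,
\[
\hat W=W+\begin{pmatrix}o_p(1)&o_p(\sqrt a)\\o_p(\sqrt a)&o_p(a)\end{pmatrix},\qquad
W=\begin{pmatrix}W_{11}&aW_{12}\\aW_{21}&aW_{22}\end{pmatrix}.
\]
The block $\Sigma_{11}$ has full column rank, $S_{12}=o_p(\sqrt a)$, and $D_K(\Sigma_{ZX}'W\Sigma_{ZX})^{-1}D_K$ is bounded.
\end{assumption}

These are MP's Assumptions 8 and 8$'$. The last sentence of (b) records how they use their partition. The proof of their Lemma 5 sets $S_{12}=0$ and takes the normalized inverses to be bounded. The first property is automatic when $\delta_2$ multiplies group-level regressors, and the second holds when $D_L^{-1}WD_L^{-1}\ge cI$.

After rescaling, the group effects appear as $\eta_j=\sqrt{na}\,\alpha_j$, because
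\[
\sqrt{mn}\,D_L\bar g^{(2)}=\frac1{\sqrt m}\sum_j\bar z_j\eta_j=:U^{(2)}.
\]
Moment and continuity bounds are therefore needed on this scale:
\begin{align}
\E\,\eta_j(\tau)^4&\le C,\tag{R1}\\
\E|\eta_j(\tau)-\eta_j(\tau')|^4&\le C|\tau-\tau'|^2.\tag{R2}
\end{align}
Since $1-a=m^{-1}\sum_j\E\eta_j^2$, these bounds make $a$, and hence $\sqrt a$, equicontinuous.

\begin{remark}[\textbf{Degrees of heterogeneity}]\label{r:het}
Suppose that $\alpha_j=s_m\alpha_j^\circ$, where $\alpha_j^\circ$ obeys the last sentence of Assumption \ref{a:inst}, $s_m\ge0$, and $s_m^2\le C(1/n+\sigma^2(\tau))$ for all $\tau$. Then $\sigma$ is $Cs_m$-Lipschitz, so $s_m\sqrt{na}=s_m(1/n+\sigma^2)^{-1/2}$ is bounded and Lipschitz, and (R1)--(R2) follow. Thus they are automatic if $\sigma^2\ge c$ or $\alpha_j\equiv0$. They also hold if $s_m=n^{-1/2}$, and for $s_m\to0$ at any rate if $\E\alpha_j^\circ(\tau)^2\ge c$.
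\end{remark}

Let $G=(\Sigma_{ZX}'W\Sigma_{ZX})^{-1}\Sigma_{ZX}'W$ and $\Gamma=D_KGD_L^{-1}$.

\begin{lemma}[\textbf{Rescaled GMM matrix}]\label{l:G}
If Assumptions \ref{a:samp}--\ref{a:inst} and \ref{a:w} hold and $m\le n^2$, then $\Gamma$ is bounded and $D_K\hat GD_L^{-1}=\Gamma+o_p(1)$. Under (R1)--(R2), $\Gamma$ is also equicontinuous.
\end{lemma}

Finally, put $U=D_LU^{(1)}+U^{(2)}$ and\footnote{MP display $z_{ij}z_{ij}'$ in their Assumption 6(ii), but use $\Omega_2$ as the covariance of $\sqrt m\,\bar g^{(2)}$, which is our definition. In Theorem \ref{t:main}, $\Omega_1$ and $\Omega_2$ may be replaced by limits or other approximations that change $\Omega^*$ by $o(1)$. By (R3), this multiplies the normalization by $1+o(1)$ and leaves $H$ unchanged.}
\begin{gather*}
\Omega_1(\tau,\tau')=\frac1m\sum_j\E[\phi_{1j}(\tau)\phi_{1j}(\tau')'],\qquad
\Omega_2(\tau,\tau')=\frac1m\sum_j\E[\bar z_j\bar z_j'\alpha_j(\tau)\alpha_j(\tau')],\\
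\Omega^*(\tau,\tau')=D_L(\tau)\big(\Omega_1(\tau,\tau')+n\Omega_2(\tau,\tau')\big)D_L(\tau').
\end{gather*}

\begin{lemma}[\textbf{Limit of the linear term}]\label{l:clt}
Let Assumptions \ref{a:samp}--\ref{a:inst} and (R1)--(R2) hold. Then $U^{(1)}$ and $U^{(2)}$ are $O_p(1)$, and $\Omega^*$ is bounded and equicontinuous. If $A_m(\tau)$ is nonrandom, bounded, and equicontinuous, and $A_m(\tau)\Omega^*(\tau,\tau')A_m(\tau')'$ converges pointwise, then $A_mU$ converges weakly in $\ell^\infty(\T)$ to a centered Gaussian process with the limiting covariance.
\end{lemma}

Under Assumptions \ref{a:samp}--\ref{a:w} and (R1)--(R2), equation \eqref{e:error} and Lemmas \ref{l:avg}--\ref{l:clt} give
\begin{equation}\label{e:key}
\sqrt{mn}\,D_K(\hat\delta-\delta)=(\Gamma+o_p(1))(U+o_p(1))=\Gamma U+o_p(1).
\end{equation}
Each limit below comes from \eqref{e:key} and a choice of $A_m$.

\subsection{Asymptotic Distribution for a Known Degree of Heterogeneity}

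We first record the special cases treated in MP's Theorem 2.

\begin{theorem}[\textbf{Known degree of heterogeneity}]\label{t:known}
Let Assumptions \ref{a:samp}--\ref{a:grow} hold, and let $\Omega_1\to\bar\Omega_1$ pointwise.

(i) \emph{Strong heterogeneity.} Suppose that $\sigma^2\ge c$, $\Omega_2\to\bar\Omega_2$ pointwise, and Assumption \ref{a:w}(b) holds with blocks $W_{kl}$ that do not depend on $m$. Put $G_k=(\Sigma_{kk}'W_{kk}\Sigma_{kk})^{-1}\Sigma_{kk}'W_{kk}$. Then
\[
\big(\sqrt{mn}(\hat\delta_1-\delta_1),\ \sqrt m(\hat\delta_2-\delta_2)\big)\rightsquigarrow(\mathbb G_1,\mathbb G_2),
\]
where the $\mathbb G_k$ are independent centered Gaussian processes with covariances $G_k(\tau)[\bar\Omega_k(\tau,\tau')]_{kk}G_k(\tau')'$. If $\hat G_{21}=O_p(1)$, which holds whenever $L_1=M_1$, then the limit of $\hat\delta_2$ requires only $\sqrt m\log n/n\to0$ in place of Assumption \ref{a:grow}.

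(ii) \emph{No or weak heterogeneity.} Suppose that $n\sigma^2\le C$, $n\Omega_2\to\bar\Omega_2$ pointwise, and Assumption \ref{a:w}(a) and (R1)--(R2) hold. Then $\sqrt{mn}(\hat\delta-\delta)$ converges weakly to a centered Gaussian process with covariance $G(\tau)(\bar\Omega_1+\bar\Omega_2)(\tau,\tau')G(\tau')'$.
\end{theorem}

MP state the last assertion of (i) without a bound on $\hat G_{21}$. Their argument for it uses the $\sqrt{mn}$ rate of the fast moments, which they establish only under Assumption \ref{a:grow}. We do not prove that unrestricted version. It plays no role in the main theorem.

\subsection{Adaptive Asymptotic Distribution}

As in MP, define
\begin{gather*}
\Sigma_{mn}(\tau,\tau')=G(\tau)\Big(\frac{\Omega_1(\tau,\tau')}{mn}+\frac{\Omega_2(\tau,\tau')}m\Big)G(\tau')',\qquad\Sigma_{mn}(\tau)=\Sigma_{mn}(\tau,\tau),\\
H_{mn}(\tau,\tau')=\diag(\Sigma_{mn}(\tau))^{-1/2}\,\Sigma_{mn}(\tau,\tau')\,\diag(\Sigma_{mn}(\tau'))^{-1/2}.
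\end{gather*}

\begin{assumption}[\textbf{Covariance kernel}]\label{a:ker}
$H_{mn}(\tau,\tau')\to H(\tau,\tau')$ for all $\tau,\tau'\in\T$.
\end{assumption}

This is MP's Assumption 9 without positive definiteness of $H$, which we do not need. The last step of their proof divides by the variances, taking them to be of exact order $1/(mn)$ for fast coefficients and $1/(mn)+\sigma^2/m$ for slow ones. The lower bound used there is
\begin{equation}
mn\,D_K(\tau)^2\diag(\Sigma_{mn}(\tau))\ge cI.\tag{R3}
\end{equation}

\begin{theorem}[\textbf{Adaptive asymptotic distribution}]\label{t:main}
Under Assumptions \ref{a:samp}--\ref{a:ker} and (R1)--(R3),
\[
\diag(\Sigma_{mn}(\cdot))^{-1/2}\big(\hat\delta(\cdot)-\delta(\cdot)\big)\rightsquigarrow\mathbb G(\cdot),
\]
where $\mathbb G$ is a centered Gaussian process with covariance function $H$.
\end{theorem}

The need for the three conditions does not come from our method of proof.

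\begin{proposition}[\textbf{None of the conditions can be dropped}]\label{p:counter}
For each of (R1), (R2), and (R3), there is a model that satisfies the other two and all the assumptions listed in MP's Theorem 3, and in which the conclusion of Theorem \ref{t:main} fails.
\end{proposition}

\section{Conclusion}\label{s:concl}

The adaptive limit theorem follows from a sign property of leave-one-out residuals, concentration on a lattice, and a change of scale. The argument applies to every measurable choice of first-stage minimizer. Lemma \ref{l:bias} relies on i.i.d.\ sampling within groups, so serial dependence would require another treatment of the bias. We have not revisited MP's results on variance estimation and overidentification tests.

\appendix
\section{Proofs}\label{s:proofs}

Besides Lyapunov's central limit theorem, we use three textbook results. The first two are in \citet[Theorems 2.10 and 6.2]{BLM}, and we apply them coordinatewise. The third is in \citet[Theorems 2.2.4, 1.5.4, and 1.5.7]{VW}.
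\begin{itemize}
\item[(T1)] \emph{Bernstein's inequality.} The average of $N$ independent centered variables, bounded by $M$ and with variances at most $v$, has absolute value at most $\sqrt{2v\lambda/N}+M\lambda/N$ with probability at least $1-2e^{-\lambda}$.
\item[(T2)] \emph{Bounded differences.} If a function of $N$ independent arguments changes by at most $M/N$ when one argument changes, then it lies within $M\sqrt{\lambda/(2N)}$ of its mean with probability at least $1-2e^{-\lambda}$.
\item[(T3)] \emph{Kolmogorov's criterion.} If a continuous process $V$ on a compact, possibly finite, subset of $[0,1]$ satisfies $\E\|V(s)-V(t)\|^4\le C|s-t|^2$, then $\E\sup_{|s-t|\le h}\|V(s)-V(t)\|\le\mu(h)$. Here $\mu$ is finite, depends only on $C$ and the dimension, and tends to zero with $h$. Asymptotic equicontinuity in probability and convergence of finite-dimensional distributions together imply weak convergence in $\ell^\infty(\T)$.
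\end{itemize}
In the first two proofs we condition on the group-level variables, drop the index $j$, and write $x_i$ for $\tilde x_{ij}$.

\subsection{Proof of Lemma \ref{l:bias}: Expected score}

Almost surely, no $b$ gives more than $d$ zero residuals. Indeed, $d+1$ zero residuals would place the corresponding outcomes in a proper subspace of $\mathbb R^{d+1}$ determined by the regressors, and these outcomes have a joint conditional density. At any minimizer $b^*$ at level $\tau$, zero is a subgradient of the objective. Hence there are $\theta_i\in[0,1]$ with
\begin{equation}\label{e:foc}
\sum_ix_i(\theta_i-\tau)=0,\qquad\theta_i=1\{y_i\le x_i'b^*\}\ \text{ whenever }y_i\ne x_i'b^*.
\end{equation}
This proves the first claim.

For the second, draw $n+1$ observations. Let $b^*$ be a minimizer at level $t$ for all of them, and let $b_i$ be the estimator computed without observation $i$. If $y_i-x_i'b^*\ne0$, then $y_i-x_i'b_i$ has the same strict sign. Otherwise the $i$th residual would vanish at some point $b$ of the segment from $b^*$ to $b_i$. The loss of the other $n$ observations is convex and minimal at $b_i$, so it is no larger at $b$ than at $b^*$. The loss of observation $i$ is zero at $b$ and positive at $b^*$. This contradicts the optimality of $b^*$.

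Thus $1\{y_i\le x_i'b_i\}=\theta_i$ for all but at most $d$ indices, and \eqref{e:foc} gives
\[
\Big\|\sum_{i=1}^{n+1}x_i\big(1\{y_i\le x_i'b_i\}-t\big)\Big\|\le C.
\]
Each summand has expectation $\E\psi_t(\hat\beta(t))$, because $b_i$ is independent of observation $i$ and has the law of $\hat\beta(t)$. Take expectations and divide by $n+1$. \qed

\subsection{Proof of Lemma \ref{l:lin}: Linearization within a group}

Write $\beta=\beta(t)$, $B=B(t)$, $\hat\psi=\hat\psi_t$, $\psi=\psi_t$, and $\nu=\hat\psi-\psi$.

\medskip\noindent\textbf{The population score.} We have $\psi(\beta)=0$. The Jacobian of $\psi$ at $b$ is $\E[f(x_i'b\mid x_i)x_ix_i']$. It is bounded, Lipschitz in $b$, and equal to $B\ge cI$ at $\beta$. So there is a constant $r>0$ such that, for $b,\tilde b$ in the closed ball $\mathcal B$ of radius $r$ about $\beta$,
\begin{equation}\label{e:pop}
(b-\tilde b)'(\psi(b)-\psi(\tilde b))\ge c\|b-\tilde b\|^2,\qquad
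\|\psi(b)-B(b-\beta)\|\le C\|b-\beta\|^2.
\end{equation}
For a unit vector $u$, every summand of $u'\hat\psi(\beta+su)$ is nondecreasing in $s$. So is $u'\psi(\beta+su)$, and therefore $\|\psi(b)\|\ge c\min(\|b-\beta\|,r)$ for every $b$. Since $\psi(\beta(\tau))=(\tau-t)\E x_i$, it follows for all $\tau\in\T$ that
\begin{equation}\label{e:lip}
\min(\|\beta(\tau)-\beta\|,r)\le C|\tau-t|,\qquad\text{and hence}\qquad\|B(\tau)-B\|\le C|\tau-t|.
\end{equation}

\noindent\textbf{Concentration.} We claim that, with probability at least $1-n^{-4}$,
\begin{equation}\label{e:conc}
\|\nu(\beta)\|\le C\sqrt\eps,\qquad
\|\nu(b)-\nu(\tilde b)\|\le C\Big(\sqrt{\eps\|b-\tilde b\|}+\eps\Big)\quad\text{for all }b,\tilde b\in\mathcal B.
\end{equation}
The summands of $\nu(b)-\nu(\tilde b)$ are bounded, and their variances are at most $C\|b-\tilde b\|$ because the density is bounded. By (T1) with $\lambda=(2d+5)\log n$ and a union bound, the first inequality holds with the stated probability, together with the second for all $O(n^{2d})$ pairs of points of the lattice $\beta+n^{-1}\mathbb Z^d$ within distance $2r$ of $\beta$.

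Given $b\in\mathcal B$, let $b_0$ be a nearest lattice point. Shift its intercept by $\pm k/n$ to obtain lattice points $b^\pm$, where $k$ is a fixed integer bound for $\sqrt d\,\|x_i\|$. Both $x_i'b$ and $x_i'b_0$ lie between $x_i'b^-$ and $x_i'b^+$. As the first coordinate of $x_i$ is one,
\[
\|\hat\psi(b)-\hat\psi(b_0)\|\le\frac Cn\sum_i1\{x_i'b^-<y_i\le x_i'b^+\}\le C\|\hat\psi(b^+)-\hat\psi(b^-)\|\le C\eps.
\]
The last step uses the lattice bound and the Lipschitz continuity of $\psi$. Hence $\|\nu(b)-\nu(b_0)\|\le C\eps$, which proves \eqref{e:conc}.

\medskip\noindent\textbf{The three bounds.} Work on the event \eqref{e:conc}, where $\|\nu\|\le C\sqrt\eps$ on $\mathcal B$. Let $b=\hat\beta(\tau)$ with $|\tau-t|\le1/n$. By Lemma \ref{l:bias}, $\|\hat\psi(b)\|\le C/n$. Write $b=\beta+\|b-\beta\|u$ with $\|u\|=1$, and let $s=\min(\|b-\beta\|,r)$. By \eqref{e:pop} and monotonicity,
\[
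cs\le u'\psi(\beta+su)\le u'\hat\psi(\beta+su)+C\sqrt\eps\le u'\hat\psi(b)+C\sqrt\eps\le C\sqrt\eps.
\]
For large $n$ this forces $s<r$, so $b\in\mathcal B$ and $\|b-\beta\|\le C\sqrt\eps$. Since $\|\beta(\tau)-\beta\|\le C/n$ by \eqref{e:lip}, we obtain \eqref{e:rate}.

The same applies to $\tilde b=\hat\beta(t)$. Using $\psi=\hat\psi-\nu$, \eqref{e:pop}, and \eqref{e:conc},
\[
c\|b-\tilde b\|\le\|\psi(b)-\psi(\tilde b)\|\le C\Big(\sqrt{\eps\|b-\tilde b\|}+\eps\Big),
\]
so $\|b-\tilde b\|\le C\eps$. By \eqref{e:pop} again, $b-\beta(\tau)=\tilde b-\beta+O(\eps)=B^{-1}\psi(\tilde b)+O(\eps)$, which is \eqref{e:score}. Finally,
\[
\psi(\tilde b)+\hat\psi(\beta)=\hat\psi(\tilde b)-\big(\nu(\tilde b)-\nu(\beta)\big),
\]
and \eqref{e:conc} with $\|\tilde b-\beta\|\le C\sqrt\eps$ gives \eqref{e:rem}. \qed

\subsection{Proof of Lemma \ref{l:avg}: First-stage moment}

Changing one individual changes $S_j$ by at most $C/n$. Apply (T2) conditionally, with $\lambda=3\log n$. As $m\le n^2$, we get $\max_j\|S_j-\Pi_j\|\le C\sqrt\eps$ with probability tending to one. Since $x_{ij}$ is a bounded group-level linear transformation of $\tilde x_{ij}$, Assumption \ref{a:inst} then gives $S_{ZX}\to_p\Sigma_{ZX}$.

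There are at most $n^3$ pairs $(j,t)$ with $t\in\T_n$, so the bounds of Lemma \ref{l:lin} hold for all of them with probability at least $1-1/n$. On these events, \eqref{e:rate} and \eqref{e:score} yield, for all $j$ and $\tau$ and with $t=[\tau]$,
\[
S_j(\hat\beta_j(\tau)-\beta_j(\tau))=\Pi_jB_j(t)^{-1}\psi_{j,t}(\hat\beta_j(t))+O(\eps)=\frac1n\sum_i\phi_{ij}(t)+\Delta_j(t)+O(\eps),
\]
where
\[
\Delta_j(t)=\Pi_jB_j(t)^{-1}\big\{\psi_{j,t}(\hat\beta_j(t))+\hat\psi_{j,t}(\beta_j(t))\big\}.
\]
The $\Delta_j(t)$ are bounded and independent across $j$. Their means are $O(1/n)$, by Lemma \ref{l:bias} and $\E_j\hat\psi_{j,t}(\beta_j(t))=0$. Replace $\Delta_j(t)$ by zero when its norm exceeds $C\eps^{3/4}$. By \eqref{e:rem}, this changes nothing on the events above and changes each mean by $O(n^{-4})$. Now (T2) across groups, with $\lambda=2\log n$ and a union bound over $\T_n$, gives
\[
\max_{t\in\T_n}\Big\|\frac1m\sum_j\Delta_j(t)\Big\|=O_p\Big(\frac1n+\eps^{3/4}\sqrt{\frac{\log n}m}\Big).
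\]
Multiply by $\sqrt{mn}$ and note that $\eps^{3/4}\sqrt{n\log n}\to0$. \qed

\subsection{Proof of Lemma \ref{l:G}: Rescaled GMM matrix}

Under Assumption \ref{a:w}(a), $\hat G=G+o_p(1)$ and $G$ is continuous. The rescaling multiplies $\hat G_{21}$ by $\sqrt a\le1$, divides $\hat G_{12}$ by $\sqrt a$, and leaves the other blocks unchanged. By definition $\hat G_{12}/\sqrt a=o_p(1)$, which also forces $G_{12}=0$. The claims follow.

Under Assumption \ref{a:w}(b), $\Sigma_{12}=0$ and
\begin{align*}
S^\circ&:=D_LS_{ZX}D_K^{-1}=\Sigma^\circ+o_p(1),&\Sigma^\circ&=\begin{pmatrix}\Sigma_{11}&0\\\sqrt a\,\Sigma_{21}&\Sigma_{22}\end{pmatrix},\\
\hat W^\circ&:=D_L^{-1}\hat WD_L^{-1}=W^\circ+o_p(1),&W^\circ&=\begin{pmatrix}W_{11}&\sqrt a\,W_{12}\\\sqrt a\,W_{21}&W_{22}\end{pmatrix}.
\end{align*}
With $F(S,V)=(S'VS)^{-1}S'V$, substitution gives $D_K\hat GD_L^{-1}=F(S^\circ,\hat W^\circ)$ and $\Gamma=F(\Sigma^\circ,W^\circ)$. The pairs $(\Sigma^\circ,W^\circ)$ are bounded, and the inverse in $F(\Sigma^\circ,W^\circ)$ equals $D_K(\Sigma_{ZX}'W\Sigma_{ZX})^{-1}D_K$, which is bounded. Thus $F$ is bounded and Lipschitz on a neighborhood of these pairs of fixed radius. The claims follow, since $\sqrt a$ is equicontinuous under (R1)--(R2). \qed

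\subsection{Proof of Lemma \ref{l:clt}: Limit of the linear term}

For independent centered vectors $V_k$, expanding the fourth power gives
\begin{equation}\label{e:four}
\E\Big\|\sum_kV_k\Big\|^4\le\sum_k\E\|V_k\|^4+3\Big(\sum_k\E\|V_k\|^2\Big)^2.
\end{equation}

\noindent\textbf{Equicontinuity.} Given all group-level variables, the $\phi_{ij}$ are independent, centered, and bounded. The indicators in $\phi_{ij}(s)$ and $\phi_{ij}(t)$ differ with probability $|s-t|$, and $B_j^{-1}$ is Lipschitz by \eqref{e:lip}. Hence $\E_j\|\phi_{ij}(s)-\phi_{ij}(t)\|^2\le C|s-t|$, and $\Omega_1$ is bounded and equicontinuous. Distinct $s,t\in\T_n$ are at least $1/n$ apart, so \eqref{e:four} gives
\[
\E\|U^{(1)}(s)-U^{(1)}(t)\|^4\le C\Big(\frac{|s-t|}{mn}+|s-t|^2\Big)\le C|s-t|^2.
\]
The process $U^{(2)}$ has continuous paths and satisfies the same bound on all of $\T$, by (R2) and \eqref{e:four}. Its covariance $nD_L(\tau)\Omega_2(\tau,\tau')D_L(\tau')$ is bounded and equicontinuous by (R1)--(R2). Therefore so is $\Omega^*$.

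Apply (T3) to $U^{(1)}$ on $\T_n$ and to $U^{(2)}$ on $\T$, noting that $|[\tau]-[\tau']|\le|\tau-\tau'|+2/n$. Both processes are asymptotically equicontinuous on $\T$. They have bounded variances, so their suprema are $O_p(1)$. Multiplication by bounded equicontinuous matrices preserves both properties, so $A_mU$ has them too.

\medskip\noindent\textbf{Finite-dimensional distributions.} With $\xi_j(\tau)=n^{-1/2}\sum_i\phi_{ij}([\tau])$, we have $U=m^{-1/2}\sum_j(D_L\xi_j+\bar z_j\eta_j)$. The summands are independent and centered, and they have bounded fourth moments by \eqref{e:four} and (R1). Since $\E_j\xi_j=0$ and $\E_j\|\bar z_j-\E_j\bar z_j\|^2\le C/n$, the conditional Cauchy--Schwarz inequality gives
\[
\big\|\E[\xi_j(\tau)\bar z_j'\eta_j(\tau')]\big\|\le Cn^{-1/2}\,\E|\eta_j(\tau')|\le Cn^{-1/2}.
\]
Also $\Omega_1([\tau],[\tau'])=\Omega_1(\tau,\tau')+o(1)$, so the covariance of $U$ is $\Omega^*+o(1)$. Lyapunov's theorem and the Cram\'er--Wold device give the Gaussian finite-dimensional limits of $A_mU$, and (T3) completes the proof. \qed

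\subsection{Proof of Theorem \ref{t:known}: Known degree of heterogeneity}

\textbf{Part (i).} Conditions (R1)--(R2) hold by Remark \ref{r:het}. The matrix $N=\diag(I_{M_1},(na)^{-1/2}I_{K-M_1})$ is bounded and Lipschitz, as $(na)^{-1}=1/n+\sigma^2$. By \eqref{e:key}, the vector in the theorem equals $N\Gamma U+o_p(1)$. Since $a\to0$ uniformly,
\[
\Gamma=\diag(G_1,G_2)+o(1),\qquad
\Omega^*(\tau,\tau')=\diag\big([\Omega_1]_{11},\ n\sqrt{a(\tau)a(\tau')}\,[\Omega_2]_{22}\big)+o(1).
\]
Lemma \ref{l:clt} with $A_m=N\Gamma$ gives the limit.

Suppose only that $\sqrt m\,\eps\to0$. Then $m\le n^2$ eventually, so Lemmas \ref{l:avg}--\ref{l:clt} still apply and $\sqrt m\,\bar g^{(1)}=o_p(1)$. If $\hat G_{21}=O_p(1)$, then by \eqref{e:error}, $\sqrt m(\hat\delta_2-\delta_2)$ equals $(na)^{-1/2}G_2$ times the slow block of $U^{(2)}$, up to $o_p(1)$. The same is true of the slow block of $N\Gamma U$, so the limit is unchanged. When $L_1=M_1$, the identity $\hat GS_{ZX}=I$ gives $\hat G_{21}=-\hat G_{22}S_{21}S_{11}^{-1}=O_p(1)$.

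\textbf{Part (ii).} Here $a\ge c$. Multiply \eqref{e:key} by $D_K^{-1}$ and apply Lemma \ref{l:clt} with $A_m=D_K^{-1}\Gamma=GD_L^{-1}$. \qed

\subsection{Proof of Theorem \ref{t:main}: Adaptive asymptotic distribution}

Since $D_KG=\Gamma D_L$,
\[
mn\,D_K(\tau)\Sigma_{mn}(\tau,\tau')D_K(\tau')=\Gamma(\tau)\Omega^*(\tau,\tau')\Gamma(\tau')'.
\]
Let $\Lambda(\tau)$ be the diagonal part of this matrix at $\tau'=\tau$. It is equicontinuous by Lemmas \ref{l:G} and \ref{l:clt}, and $\Lambda\ge cI$ by (R3). Thus $A_m=\Lambda^{-1/2}\Gamma$ is bounded and equicontinuous, and $A_m(\tau)\Omega^*(\tau,\tau')A_m(\tau')'=H_{mn}(\tau,\tau')\to H(\tau,\tau')$. By \eqref{e:key},
\[
\diag(\Sigma_{mn})^{-1/2}(\hat\delta-\delta)=\Lambda^{-1/2}\sqrt{mn}\,D_K(\hat\delta-\delta)=A_mU+o_p(1),
\]
and Lemma \ref{l:clt} gives the result. \qed

\subsection{Proof of Proposition \ref{p:counter}: Counterexamples}

Take $\T=[1/4,3/4]$, $n=m^2$, no individual-level regressors, $z_{ij}=x_{2j}$, and $\hat W=I$. With $\Phi$ the standard normal distribution function, let
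\[
y_{ij}=\Phi^{-1}(u_{ij})+\alpha_j(u_{ij}),\qquad\alpha_j(\tau)=\zeta_j\cos(\kappa\omega_j\tau+2\pi\vartheta_j).
\]
Groups are i.i.d. The variables $u_{ij},\omega_j,\vartheta_j$ are independent uniforms on $(0,1)$, independent of $(\zeta_j,x_{2j})$.

In each example $|\zeta_j|\max(1,\kappa^2)\le1$, so $\alpha_j$ and its first two derivatives are bounded by one. The quantile function $Q_j=\Phi^{-1}+\alpha_j$ therefore satisfies $Q_j'\ge(\Phi^{-1})'/2$. The density $1/Q_j'$ and its derivative $-Q_j''/(Q_j')^3$ are bounded, and the density is bounded below at the quantiles in $\T$. Moreover,
\[
\E[\alpha_j(\tau)\mid x_{2j}]=0,\qquad\E[\alpha_j(\tau)\alpha_j(\tau+h)]=\tfrac12\,\E\zeta_j^2\,\frac{\sin\kappa h}{\kappa h},
\]
where the ratio is one if $\kappa h=0$. Hence MP's Assumptions 1--8 hold. Their Assumption 9 holds in each example because the kernels $\min(\tau,\tau')-\tau\tau'$ and $\sin(\tau-\tau')/(\tau-\tau')$ are strictly positive definite.

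\medskip\noindent\textbf{Without (R1).} Let $x_{2j}=1$, $\kappa=0$, and $\zeta_j\sim\text{Bernoulli}(1/n)$. Then $n\Omega_2=1/2$, and (R2) and (R3) hold. With probability at least $1-m/n\to1$, every $\zeta_j$ is zero. By Theorem \ref{t:known}(ii) for the model without group effects, $\sqrt{mn}(\hat\delta(\tau)-\delta(\tau))$ converges to $N(0,\Omega_1(\tau,\tau))$. The limit of the normalized estimator thus has variance $\Omega_1/(\Omega_1+1/2)<1=H(\tau,\tau)$.

\medskip\noindent\textbf{Without (R2).} Let $x_{2j}=1$, $\zeta_j=n^{-1/2}$, and $\kappa=n^{1/4}$. Then (R1) and (R3) hold, and $n\Omega_2(\tau,\tau')\to\frac12\,1\{\tau=\tau'\}$. Along any infinite sequence of distinct quantiles, a Gaussian process with covariance $H$ has the law of a bounded sequence plus independent normal variables with variances bounded below. It is almost surely unbounded, so it cannot be a limit in $\ell^\infty(\T)$.

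\medskip\noindent\textbf{Without (R3).} Let $x_{2j}=(w_j,1)'$ with $w_j$ uniform on $\{-1,0,1\}$, and let $\zeta_j=1\{w_j=0\}$ and $\kappa=1$. Then $\sigma^2=1/6$, so (R1) and (R2) hold. The matrices $\Sigma_{ZX}$, $\Omega_1$, and $\Omega_2$ are diagonal. Since $w_j\alpha_j=0$, the slope entry of $\Sigma_{mn}(\tau)$ is of order $1/(mn)$. By Lemma \ref{l:avg}, the error of the estimated slope at a fixed $\tau$ is
\[
-\frac{\bar w\,\bar\alpha(\tau)}{2/3+o_p(1)}+O_p\big((mn)^{-1/2}\big),
\]
where bars denote averages over groups. The variable $m\bar w\bar\alpha(\tau)$ converges in distribution to a product of two independent nondegenerate normal variables. The normalized slope is therefore of exact order $\sqrt{n/m}$, which diverges. \qed

\end{document}
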